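# From Tube Radius to Steady-State Offset in Koopman-Based Robust MPC with Controllable Predictors and Small Modeling Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based tube model predictive control (MPC) for bilinear Koopman realizations treats the modeling error as an arbitrary bounded disturbance, so its ultimate bound is a tube radius. This paper uses the fact that the error is a fixed $C^1$ function of the state and input. We assume exact state measurements, an interior target, an input matrix of full column rank, and a sufficiently small convex error set. No bound on the derivative of the error is needed. If the linearized predictor is controllable, the proposed controller preserves feasibility and constraint satisfaction and replaces the tube radius by the steady-state offset caused by a constant error. This offset is an ultimate bound for an open and dense set of plants. For every plant, it holds asymptotically outside a set of times of density zero. It is worst-case optimal to first order in the error size, even among controllers that know the plant. Without controllability, we obtain in the density sense the first-order bound of a controller that previews all errors. For linear predictors, these are the exact minimax values in the density sense. An example shows that the improvement over all disturbance-based bounds can be arbitrarily large, and that no deterministic controller can remove the exceptional plants.

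## I. Introduction

Model predictive control (MPC) of an unknown system rests on a learned predictor, and bilinear Koopman realizations [7] are a common choice. Higuchi and Sato [1] combined them with a tube-based MPC (TMPC) built on a robust control contraction metric (RCCM), following [5]. They proved recursive feasibility, constraint satisfaction, and
$$\limsup_{k\to\infty}\|x(k)-x_{\rm ref}\|\le \delta_f/\sqrt{\alpha_1},\tag{1}$$
where $\delta_f$ is the stationary tube radius and $\alpha_1$ is a lower bound on the metric. They left the conservatism of (1) as an open issue.

Later work has followed two routes. De Jong and Lazar proved input-to-state stability [3], and then obtained tighter tubes without online geodesics [4]. These results still regard the error as a disturbance sequence. Higuchi and Sato [2] proved exponential stability under proportional error bounds, which, as in [6], make the predictor exact at the target. Outside the Koopman setting, online learning has been used to regulate a plant to a known equilibrium [8] and to compensate matched errors [9]. To our knowledge, none of these works identifies the best guarantee when the error is unmatched, need not vanish at the target, and has an arbitrary derivative.

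The difficulty is that a small error may have a large derivative. The plant still has an equilibrium near the target (cf. [10]), but this equilibrium is unknown and may fail to be stabilizable. We therefore plan as if the future errors were known, and use a fixed-point theorem to make the assumed errors agree with those that the plan produces. The RCCM keeps the system safe while the errors are learned.

The results below assume an RCCM, initial feasibility of the TMPC, an interior target, a full-rank input matrix, and a convex error set $\varepsilon W_0$ with $\varepsilon$ small.

1. If the linearized predictor is controllable, the right-hand side of (1) becomes $\varepsilon\gamma_{\rm ss}+o(\varepsilon)$, where $\gamma_{\rm ss}$ is a steady-state gain. This holds for an open and dense set of plants, and for all plants outside a set of times of density zero (Theorems 1 and 2). Theorem 1 also covers a fixed error set under explicit conditions on the predictor.
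2. Without controllability, the density statement holds with a preview gain $\gamma_{\rm pv}$ (Theorem 2).
3. The gain $\gamma_{\rm ss}$ is optimal. The gain $\gamma_{\rm pv}$ is optimal for uncontrollable linear predictors (Theorem 3).

Several ingredients are classical. Controllability under bounded perturbations was proved by a fixed-point argument in [11], and self-consistent forecasts go back to [18]. Vanishing prediction errors along bounded trajectories are used in [8], [12], [13]. Separating safety from learning follows [14], and our planner uses the standard principle of optimism under uncertainty. Our contribution is the resulting closed-loop bounds, which need no stabilizability of the true equilibria in the density sense, together with matching lower bounds.

Section II states the setting. Section III presents the controller and its analysis. Section IV compares the bounds on an example.

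**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\|x\|_M=\sqrt{x^\top Mx}$. We write $p=(x,u)$. For a set $\Sigma$ of such pairs, $\Sigma_x$ is its projection onto the state. A set $I\subset\mathbb N$ has density zero if $|I\cap[0,k]|=o(k)$. The statistical limit superior [15] is
$$\operatorname{st-limsup} a_k=\inf\{r:\{k:a_k>r\}\text{ has density zero}\}.$$

## II. Preliminaries

### A. Problem Setup

The plant is $x^+=F(x,u)$, where $F:\mathbb R^{n}\times\mathbb R^m\to\mathbb R^n$ is unknown and $C^1$, and $m\ge1$. The state is measured exactly. The constraint set
$$Z=\{p:h_l(p)\le0,\ l=1,\dots,n_h\}$$
is compact, with $C^1$ functions $h_l$.

A reprojected bilinear Koopman realization gives a control-affine predictor [1]
$$\hat F(x,u)=\hat f(x)+\hat g(x)u,$$
which we take to be $C^1$ on $\mathbb R^{n+m}$. The target is an equilibrium of $\hat F$, and we place it at the origin.

Let $W\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}W$, for instance a box as estimated in [1]. A plant is *admissible* if
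$$w(p):=F(p)-\hat F(p)\in W\quad\text{for all }p\in Z.$$
As in the closed-loop analysis of [1], this inclusion is a hypothesis. We denote by $\Lambda$ a common Lipschitz constant of $F$ and $w$ on $Z$. The controller does not know $\Lambda$, and no assumption restricts its size.

### B. Contraction-Based Tube MPC

**Assumption 1.** There are a smooth $M$ with $0\prec\alpha_1I\preceq M(x)\preceq\alpha_2I$ on $\mathbb R^n$, a continuous $K$, and $\lambda\in(0,1)$ such that $A_{\rm cl}(p)=\partial_x\hat F(p)+\hat g(x)K(x)$ satisfies
$$A_{\rm cl}(p)^\top M(\hat F(p)+d)A_{\rm cl}(p)\preceq\lambda^2M(x)\qquad(p\in Z,\ d\in W).$$

Let $V(x)$ be the Riemannian distance from $0$ to $x$, so that $\sqrt{\alpha_1}\|x\|\le V(x)\le\sqrt{\alpha_2}\|x\|$. Let $\kappa(x)$ be the integral of $K$ along a minimizing geodesic from $0$ to $x$. Put
$$c_l=\max_{Z}\|(\partial_xh_l+\partial_uh_lK)M^{-1/2}\|,\qquad L=\max_{p\in Z,\,d\in W,\,t\in[0,1]}\|d\|_{M(\hat F(p)+td)},\qquad\delta_f=\frac L{1-\lambda}.$$
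The definition of $L$ in [1] takes $t=1$, but the proof there uses all $t\in[0,1]$.

**Lemma 1** ([1, Props. 1–3, Thms. 1–2, and the proof of Cor. 1]). *Let Assumption 1 hold and let $F$ be admissible. Let $\bar\delta\ge\delta_f$ satisfy $h_l(0)+c_l\bar\delta\le0$ for all $l$.*

*(a) If $V(x)\le\bar\delta$, then $(x,\kappa(x))\in Z$ and $V(F(x,\kappa(x)))\le\lambda V(x)+L$.*

*(b) Suppose the TMPC of [1], with terminal nominal state $0$ and terminal radius at most $\delta_f$, is feasible at $x(0)$. Then it stays feasible, its closed loop stays in $Z$, and $\limsup V(x(k))\le\delta_f$.*

We call an initial state as in (b) *feasible*.

## III. Proposed Method

### A. Online Error Estimate

The controller works in episodes $j=1,2,\dots$, which start at times $k_j\ge1$. Let $\mathcal P_j\subset Z$ be the set of pairs visited before $k_j$. The error $w$ is known on $\mathcal P_j$. Put
$$\Delta_j(p)=\operatorname{dist}(p,\mathcal P_j),\qquad\varphi_q(p)=\max\{2\Delta_j(p)-\|p-q\|,0\}.$$
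In the spirit of [16], define $\hat w_j=w$ on $\mathcal P_j$, and elsewhere
$$\hat w_j(p)=\frac{\sum_{q\in\mathcal P_j}\varphi_q(p)w(q)}{\sum_{q\in\mathcal P_j}\varphi_q(p)}.$$
The denominator is at least $\Delta_j(p)$, and $\hat w_j$ is constant near each data point. Hence $\hat w_j:\mathbb R^{n+m}\to W$ is continuous. Moreover, $\|\hat w_j-w\|\le2\Lambda\Delta_j$ on $Z$.

For a number $\nu_j\ge1$, define
$$C_j(p)=\Big\{d\in W:\|d-\hat w_j(p)\|\le\nu_j\sqrt{\Delta_j(p)}\Big\}.$$
This set contains $\hat w_j(p)$. For $p\in Z$, we have
$$w(p)\in C_j(p)\quad\text{if }2\Lambda\sqrt{\Delta_j(p)}\le\nu_j,\tag{2}$$
$$\|d-w(p)\|\le\nu_j\sqrt{\Delta_j(p)}+2\Lambda\Delta_j(p)\quad\text{for all }d\in C_j(p).\tag{3}$$

### B. Safe Execution of Plans

**Assumption 2.** There are radii $\delta_f<\delta_h\le\bar\delta$ with $h_l(0)+c_l\bar\delta\le0$ for all $l$, a compact set $S$, and $\theta>0$ such that
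$$(x,\bar u)\in Z\quad\text{and}\quad V(\hat F(x,\bar u)+d)\le\bar\delta$$
whenever $(\bar x,\bar u)\in S$, $\|x-\bar x\|\le\theta$ and $d\in W$.

In particular, $S\subset Z$. Let $\Omega=\{x:V(x)\le\delta_h\}$. A *plan* of length $T_j\in\{1,2,\dots,\infty\}$ consists of pairs $\bar p_{j,i}=(\bar x_{j,i},\bar u_{j,i})$ with
$$\bar x_{j,0}=x(k_j),\qquad\bar p_{j,i}\in S,\qquad\bar x_{j,i+1}-\hat F(\bar p_{j,i})\in C_j(\bar p_{j,i})\qquad(0\le i<T_j).\tag{4}$$
Write $e_{j,i}=\|x(k_j+i)-\bar x_{j,i}\|$.

**Algorithm 1 (Online Control).**

1. Apply the TMPC of [1] for at least one step, until $x\in\Omega$. Set $j=1$.
2. Call the current time $k_j$ and compute a plan.
3. Apply $u(k_j+i)=\bar u_{j,i}$ for $i=0,1,\dots$, as long as $i<T_j$ and $e_{j,i}\le\theta/(i+1)$. Let $\tau_j\ge1$ be the first $i$ at which this test fails.
4. Apply $\kappa$ while $x\notin\Omega$. Increase $j$ and return to Step 2.

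**Proposition 1.** *Let Assumptions 1 and 2 hold, let $F$ be admissible, and let $x(0)$ be feasible. Suppose Step 2 always returns a plan.*

*(a) The closed loop stays in $Z$. Step 1 terminates, and the duration of Step 4 is bounded uniformly in $j$.*

*(b) Suppose there are infinitely many episodes, $\nu_j$ is bounded, and $T_j\to\infty$. Then $\tau_j\to\infty$ and $\max_{i<\tau_j}e_{j,i}\to0$. For each fixed $i$,*
$$\Delta_j(\bar p_{j,i})\to0,\qquad\|F(\bar p_{j,i})-\bar x_{j,i+1}\|\to0.\tag{5}$$

*Proof.* (a) Lemma 1(b) covers Step 1, because $\delta_f<\delta_h$. In Step 3, Assumption 2 keeps the applied pair in $Z$ and the successor in $\{V\le\bar\delta\}$. In Step 4, Lemma 1(a) gives constraint satisfaction and $V(x^+)-\delta_f\le\lambda(V(x)-\delta_f)$. This bounds the time needed to reach $\Omega$.

(b) We show by induction on $i$ that $e_{j,i}\to0$ and that $\tau_j>i$ for large $j$. Both claims hold for $i=0$.

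Assume them for $i$. For large $j$, the pair $q_j=(x(k_j+i),\bar u_{j,i})$ is applied, so it belongs to all later data sets. The distance from $q_j$ to the earlier terms of this sequence tends to zero. Otherwise the compact set $Z$ would contain an infinite uniformly separated subset. Thus
$$\Delta_j(\bar p_{j,i})\le\Delta_j(q_j)+e_{j,i}\to0,$$
and (3), (4) give (5). It follows that
$$e_{j,i+1}\le\Lambda e_{j,i}+\|F(\bar p_{j,i})-\bar x_{j,i+1}\|\tag{6}$$
tends to zero. The test at index $i+1$ is therefore passed for large $j$, which completes the induction.

Finally, for every fixed $i_0$ and all large $j$,
$$\max_{i<\tau_j}e_{j,i}\le\max_{i<i_0}e_{j,i}+\frac{\theta}{i_0+1}.$$
Let $j\to\infty$ and then $i_0\to\infty$. ∎

### C. Terminal Set and Fixed Points

The next assumption concerns only the predictor. Its inputs may depend on future errors, so it does not require a causal steering law.

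**Assumption 3.** There are $N\ge n$, a nonempty compact set $\Sigma\subset\operatorname{int}S$ with $V<\delta_h$ on $\Sigma_x$, and continuous maps $\pi_0,\dots,\pi_{N-1}$ on $\Omega\times\Sigma_x\times W^N$ with the following property. For every $(x,y,\mathbf d)$, the sequence
$$\xi_0=x,\qquad\xi_{i+1}=\hat F(\xi_i,\pi_i(x,y,\mathbf d))+d_i$$
satisfies $(\xi_i,\pi_i)\in S$ for $i<N$, and $\xi_N=y$.

Define
$$r=\max_{y\in\Sigma_x}\|y\|,\qquad\Phi(x)=\max_{y,\,\mathbf d,\,i\le N}\|\xi_i-y\|,\qquad R=r+\max_{x\in\Sigma_x}\Phi(x).$$
The function $\Phi$ is continuous on $\Omega$. The true equilibria in $\Sigma$ form the set
$$\mathcal E=\{(x,u)\in\Sigma:F(x,u)=x\}.$$
A plant is *regular* if $(\partial_xF,\partial_uF)$ is a controllable pair at every point of $\mathcal E$. A *steady-state map* is a Lipschitz map $\sigma=(\sigma_x,\sigma_u):W\to\Sigma$ with
$$\hat F(\sigma(d))+d=\sigma_x(d)\quad\text{for all }d\in W.$$

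**Proposition 2.** *Let Assumptions 1–3 hold.*

*(a) For every continuous $g:S\to W$, $x\in\Omega$ and $y\in\Sigma_x$, the system $x^+=\hat F(p)+g(p)$ has an $N$-step trajectory from $x$ to $y$ with all pairs in $S$.*

*(b) If a steady-state map exists, then $\mathcal E\neq\emptyset$ for every admissible plant.*

*(c) If moreover $\Sigma=\sigma(W)$, the regular plants are open and dense among the admissible plants in the $C^1(Z)$ topology. For every $F$ and Lebesgue-almost every $(a,H)$, the plant $F(p)+a+Hp$ is regular.*

*Proof.* (a) The map $\mathbf d\mapsto(g(\xi_i,\pi_i))_{i<N}$ is a continuous self-map of $W^N$. A fixed point exists by Brouwer's theorem, and it gives the trajectory.

(b) The self-map $d\mapsto w(\sigma(d))$ of $W$ has a fixed point $d$. Then $\sigma(d)\in\mathcal E$.

(c) Let $\mathcal B$ be the set of $(d,H)\in W\times\mathbb R^{n\times(n+m)}$ for which $DF(\sigma(d))+H$ is an uncontrollable pair. This set is closed, and each section with $d$ fixed is a proper algebraic set. By Fubini's theorem, $\mathcal B$ is a null set.

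If $F(p)+a+Hp$ is not regular, then $(a,H)$ lies in the image of $\mathcal B$ under
$$(d,H)\mapsto\big(\sigma_x(d)-F(\sigma(d))-H\sigma(d),\ H\big).$$
This map is locally Lipschitz between spaces of equal dimension, so the image is null.

For density, apply this to $\hat F+tw$ with $t<1$ close to $1$. Since $tW\subset\operatorname{int}W$, small affine perturbations of this plant are admissible. For openness, compactness of $\Sigma$ shows that a $C^1$ limit of nonregular plants is nonregular. ∎

### D. MPC Framework

In Step 2, let $\nu_j$ be the least positive integer for which some $(y,u)\in\Sigma$ satisfies $y-\hat F(y,u)\in C_j(y,u)$. Then solve
$$\begin{aligned}J_j=\min\ &\max_{0\le i\le N}\|\bar x_{j,i}-\bar x_{j,N}\|\\ \text{subject to }&\text{(4) with }T_j=\infty,\qquad\bar p_{j,i}=\bar p_{j,N}\in\Sigma\quad(i\ge N).\end{aligned}\tag{7}$$
This is a finite-dimensional problem in the pairs $\bar p_{j,0},\dots,\bar p_{j,N}$.

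**Theorem 1.** *Let Assumptions 1–3 hold and let $x(0)$ be feasible. Let $F$ be admissible with $\mathcal E\ne\emptyset$, which is automatic if a steady-state map exists. Then Algorithm 1 with (7) has the following properties.*

*(i) Every optimization problem encountered is feasible, and $(x(k),u(k))\in Z$ for all $k$.*

*(ii) $\limsup\|x(k)\|\le R$.*

*(iii) Outside a set of times of density zero, $\operatorname{dist}((x(k),u(k)),\mathcal E)\to0$. In particular, $\operatorname{st-limsup}\|x(k)\|\le r$.*

*(iv) If $F$ is regular, then $\operatorname{dist}(x(k),\mathcal E_x)\to0$. In particular, $\limsup\|x(k)\|\le r$.*

*Proof.* Applying (2) at a point of $\mathcal E$ shows that $\nu_j$ exists and that $\nu_j\le1+2\Lambda\sqrt{\operatorname{diam}Z}$. Take $(y,u)$ from the definition of $\nu_j$. Proposition 2(a) with $g=\hat w_j$ gives a feasible point of (7) that ends at $(y,u)$. The feasible set is compact, so the minimum is attained, and
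$$J_j\le\Phi(x(k_j)).\tag{8}$$
Lemma 1(b) and Proposition 1(a) now give (i).

If some episode never ends, then $x(k)\to\bar x_{j,N}$, and eventually $u(k)=\bar u_{j,N}$. By continuity, $\bar p_{j,N}\in\mathcal E$, and (ii)–(iv) follow. We may therefore assume that there are infinitely many episodes, so that Proposition 1(b) applies.

By (5) with $i=N$ and compactness of $\Sigma$,
$$\operatorname{dist}(\bar p_{j,N},\mathcal E)\to0.\tag{9}$$
For large $j$ we have $\tau_j>N$, so $\bar p_{j,\tau_j-1}=\bar p_{j,N}$. Inequality (6) with $i=\tau_j-1$ then gives $e_{j,\tau_j}\to0$. Since $V<\delta_h$ on $\Sigma_x$, late episodes end inside $\Omega$. Hence $k_{j+1}=k_j+\tau_j$ for large $j$, and
$$\|x(k_{j+1})-\bar x_{j,N}\|\to0.\tag{10}$$
For such $j$ and $k_j\le k<k_{j+1}$,
$$\|x(k)-\bar x_{j,N}\|\le J_j+\max_{i<\tau_j}e_{j,i}.\tag{11}$$
By (8) and (10), $\limsup J_j\le\max_{\Sigma_x}\Phi$, which proves (ii).

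When $k\ge k_j+N$, the term $J_j$ can be dropped from (11), and $u(k)=\bar u_{j,N}$. The first $N$ times of all episodes form a set of density zero, because $\tau_j\to\infty$. Together with (9), this proves (iii).

For (iv), it suffices by (9) and (11) to prove $J_j\to0$. Every subsequence has a further subsequence along which $\bar p_{j-1,N}\to p^*=(x^*,u^*)\in\mathcal E$. Along it, (10) gives $x(k_j)\to x^*$, and (5) gives
$$\Delta_j(p^*)\le\Delta_{j-1}(\bar p_{j-1,N})+\|\bar p_{j-1,N}-p^*\|\to0.$$
Since $F$ is regular and $N\ge n$, the $N$-step endpoint map of $F$ has a surjective input derivative at $(x^*,u^*,\dots,u^*)$. The implicit function theorem therefore gives true $N$-step trajectories from $x(k_j)$ to $x^*$ whose pairs all converge to $p^*$.

For large $j$ these pairs lie in $S$, and $\Delta_j$ tends to zero on them. By (2) and $\nu_j\ge1$, these trajectories, continued by $p^*$, are eventually feasible in (7). Their costs tend to zero. Thus $J_j\to0$ along the subsequence, and hence along the whole sequence. ∎

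**Remark 1.** The bound $R$ can be far below that of (1), as in Section IV, but we do not claim this in general. The guarantee (1) can always be retained. Count the times after $k_1$ at which $\|x\|>\delta_f/\sqrt{\alpha_1}$, and apply $\kappa$ forever once the count exceeds a chosen budget. Then (1) holds whether or not the switch occurs. If $r<\delta_f/\sqrt{\alpha_1}$ and the plant is regular, the count for the unmodified algorithm is finite. Conclusion (iv) then persists for every budget above this plant-dependent number.

### E. Bounds for Small Error Sets

**Assumption 4.** The error set is $W=\varepsilon W_0$ with $0<\varepsilon\le1$, and Assumption 1 holds for $W_0$. Moreover, $h_l(0)<0$ for all $l$, and $B=\hat g(0)$ has full column rank.

Below, $\hat F$, $Z$, $W_0$, $M$ and $K$ are fixed. The terms $O(\varepsilon)$ and $o(\varepsilon)$, and the threshold on $\varepsilon$, are uniform over admissible plants and feasible initial states.

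Put $A=\partial_x\hat F(0)$, $K_0=K(0)$ and $\|\cdot\|_0=\|\cdot\|_{M(0)}$. Assumption 1 gives $\|(A+BK_0)z\|_0\le\lambda\|z\|_0$. The following gains are therefore finite:
$$\gamma_{\rm ss}=\max_{d\in W_0}\ \min_{z,v}\{\|z\|:z=Az+Bv+d\},\qquad\gamma_{\rm pv}=\sup_{T\ge1}\ \max_{\mathbf d\in W_0^T}m_T(\mathbf d),$$
where
$$m_T(\mathbf d)=\min_{\mathbf z,\mathbf v}\Big\{\max_{0\le i\le T}\|z_i\|:z_{i+1}=Az_i+Bv_i+d_i,\ 0\le i<T\Big\}.$$
In $m_T$, the initial state and the inputs are chosen with knowledge of all of $\mathbf d$.

**Theorem 2.** *Let Assumption 4 hold, let $\varepsilon$ be sufficiently small, and let $x(0)$ be feasible.*

*(a) If $(A,B)$ is controllable, then Assumptions 2 and 3 hold with $\Sigma=\sigma(W)$ for a steady-state map $\sigma$, and*
$$r=\varepsilon\gamma_{\rm ss}+o(\varepsilon),\qquad R=O(\varepsilon).$$
*Thus Theorem 1(i)–(iii) hold for every admissible plant, and (iv) applies to an open and dense set of them.*

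*(b) Whether or not $(A,B)$ is controllable, plans can be chosen in Algorithm 1 so that, for every admissible plant, the closed loop stays in $Z$ and*
$$\operatorname{st-limsup}\|x(k)\|\le\varepsilon\gamma_{\rm pv}+o(\varepsilon),\qquad\limsup\|x(k)\|=O(\varepsilon).$$

*If $\hat F$ is linear, both $o(\varepsilon)$ terms are zero.*

*Proof.* Choose $\bar\delta>0$ with $h_l(0)+c_l\bar\delta\le0$ for all $l$. Let $S$ be the closed ball of radius $\theta$ about the origin. We fix a small $\theta$, then a small $\delta_h$, and then take $\varepsilon$ small. Since $\delta_f=O(\varepsilon)$ and $\hat F(0)=0$, Assumption 2 holds.

(a) Let $\mathcal N=\{z:(I-A)z\in\operatorname{Im}B\}$. The matrix $[A-I\ \ B]$ has rank $n$ by stabilizability, and $B$ is injective. Hence $\dim\mathcal N=m$. If the rows of $P$ form a basis of $\mathcal N$, then
$$\begin{bmatrix}A-I&B\\P&0\end{bmatrix}$$
has trivial kernel and is invertible. The implicit function theorem gives a $C^1$ map $\sigma$ near $0$ with
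$$\sigma(0)=0,\qquad\hat F(\sigma(d))+d=\sigma_x(d),\qquad P\sigma_x(d)=0.$$
We have $\sigma_x(d)=Gd+o(\|d\|)$, where $Gd$ is the solution $z$ of $z=Az+Bv+d$ that is orthogonal to $\mathcal N$. This is the solution of least norm. Hence $r=\varepsilon\gamma_{\rm ss}+o(\varepsilon)$, with no remainder for linear $\hat F$.

Take $N=n$. The input derivative of the $N$-step endpoint map at the origin is surjective. Restrict the input sequence to the orthogonal complement of its kernel. The implicit function theorem then gives $C^1$ maps $\pi_i$ with $\xi_N=y$ and
$$\|(\xi_i,\pi_i)\|=O(\|x\|+\|y\|+\|\mathbf d\|).$$
For small $\delta_h$ and $\varepsilon$, Assumption 3 follows, and $R=O(\varepsilon)$. The last claim of (a) follows from Proposition 2.

(b) Take $\nu_j=1$ and $T=T_j=j$. For $\mathbf d\in W^T$, let $\Gamma(\mathbf d)$ be the set of $(\mathbf z,\mathbf v)$ with
$$z_{i+1}=Az_i+Bv_i+d_i\quad(i<T),\qquad\|z_i\|\le\varepsilon\gamma_{\rm pv}\quad(i\le T).$$
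The map $\Gamma$ has nonempty convex values and a closed graph. Since $B$ is injective, its values lie in a compact convex set $Y$ on which $\|(z_i,v_i)\|\le C_0\varepsilon$, with $C_0$ independent of $T$.

For $(\mathbf d,\mathbf z,\mathbf v)\in W^T\times Y$, define
$$\bar x_0=x(k_j),\qquad\bar u_i=v_i+K_0(\bar x_i-z_i),\qquad\bar x_{i+1}=\hat F(\bar p_i)+d_i.$$
The correspondence
$$(\mathbf d,\mathbf z,\mathbf v)\mapsto\{(\hat w_j(\bar p_i))_{i<T}\}\times\Gamma(\mathbf d)$$
maps the compact convex set $W^T\times Y$ into itself, with a closed graph and nonempty convex values. It has a fixed point by Kakutani's theorem [17]. We show that the associated pairs $\bar p_i$ lie in $S$, so that they form a plan.

Let $\Psi(p)=\hat F(p)-Ax-Bu$ and $\eta_i=\bar x_i-z_i$. At the fixed point,
$$\eta_{i+1}=(A+BK_0)\eta_i+\Psi(\bar p_i),\qquad\bar p_i=(z_i,v_i)+(\eta_i,K_0\eta_i).$$
Put $\mu=(1+\lambda)/2$ and $\omega=\max_{\|p\|\le C_0\varepsilon}\|\Psi(p)\|_0=o(\varepsilon)$. Since $D\Psi(0)=0$, a small $\theta$ ensures that
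$$\|\eta_{i+1}\|_0\le\mu\|\eta_i\|_0+\omega\quad\text{whenever }\bar p_i\in S.$$
For small $\delta_h$ and $\varepsilon$, induction gives $\bar p_i\in S$ and $\|\eta_i\|_0\le\mu^i\|\eta_0\|_0+\omega/(1-\mu)$. Therefore, with $C$ independent of $j$, $\varepsilon$ and $F$,
$$\|\bar x_i\|\le\varepsilon\gamma_{\rm pv}+C\omega+C\mu^i,\qquad\|\bar p_i\|\le C\big(\varepsilon+\mu^i\|x(k_j)\|\big).\tag{12}$$

Every episode is finite, so both parts of Proposition 1 apply. For $i<\tau_j$,
$$\|x(k_j+i)\|\le\varepsilon\gamma_{\rm pv}+C\omega+C\mu^i+\frac{\theta}{i+1}.$$
For any fixed $i_0$, the times with $i<i_0$ and the times spent in Step 4 have density zero. Letting $i_0\to\infty$ proves the first bound. For linear $\hat F$, we have $\omega=0$.

By (12) and $\tau_j\to\infty$, the norms of the last pairs applied in Step 3 have limit superior $O(\varepsilon)$. So do the norms of their successors, because $F=\hat F+O(\varepsilon)$ on $Z$. For small $\varepsilon$, late episodes thus end in $\Omega$, and $\limsup\|x(k_j)\|=O(\varepsilon)$. Now (12) and $\max_{i<\tau_j}e_{j,i}\to0$ give the second bound. ∎

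**Remark 2.** In case (a), suppose $F(0,u^*)=0$ for some unknown $u^*$ with $(0,u^*)\in Z$. Then $Bu^*=-w(0,u^*)$, so $u^*=O(\varepsilon)$. The same steering construction works for $\Sigma=\{0\}\times\{\|u\|\le\theta/2\}$, and it gives $r=0$. Hence $x(k)\to0$ if the plant is regular for this $\Sigma$. No proportional error bound is needed. Unlike [2], however, we obtain no convergence rate.

### F. Optimality

The following lower bounds hold for every input sequence, so they also apply to controllers that know $F$.

**Theorem 3.** *Let Assumption 4 hold and let $\varepsilon$ be sufficiently small.*

*(a) There is an admissible plant with constant error for which every trajectory in $Z$ satisfies*
$$\operatorname{st-limsup}\|x(k)\|\ge\varepsilon\gamma_{\rm ss}-o(\varepsilon).$$
*The remainder is zero for linear $\hat F$. In the setting of Theorem 2(a), this plant is regular.*

*(b) Let $\hat F$ be linear and $(A,B)$ uncontrollable. For every $x(0)$ and $r'<\varepsilon\gamma_{\rm pv}$, there is a smooth admissible plant for which every trajectory from $x(0)$ satisfies $\operatorname{st-limsup}\|x(k)\|\ge r'$.*

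*Proof.* (a) The construction of $G$ above used only stabilizability and the rank of $B$. Take $w\equiv d^*\in W$ with $\|Gd^*\|=\varepsilon\gamma_{\rm ss}$. Suppose that $\operatorname{st-limsup}\|x(k)\|<r'\le\varepsilon\gamma_{\rm ss}$.

Outside a set of density zero, both $x(k)$ and $x(k+1)$ have norm at most $r'$. At those times,
$$\hat g(x(k))u(k)=x(k+1)-\hat f(x(k))-d^*=O(\varepsilon).$$
Since $B$ is injective, $u(k)=O(\varepsilon)$, and hence $\Psi(x(k),u(k))=o(\varepsilon)$.

Average the dynamics over time and pass to a convergent subsequence. The exceptional times contribute nothing, because $Z$ is compact. We obtain
$$z=Az+Bv+d^*+e,\qquad\|z\|\le r',\qquad\|e\|=o(\varepsilon).$$
Thus $r'\ge\|G(d^*+e)\|\ge\varepsilon\gamma_{\rm ss}-o(\varepsilon)$, with $e=0$ for linear $\hat F$. If $(A,B)$ is controllable, then $DF=D\hat F$ is controllable near the origin, so the plant is regular.

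(b) The function $m_T$ is a seminorm and hence continuous. Choose $T$ and $\mathbf d^*\in(\operatorname{int}W)^T$ with $m_T(\mathbf d^*)>r'$.

By uncontrollability, there is a nonzero matrix $Q$ of full row rank with $QB=0$ and $QA=A_uQ$. By stabilizability, $A_u$ is Schur. For every input, $\zeta=Qx$ obeys
$$\zeta^+=A_u\zeta+Qd.$$
Errors in $\operatorname{int}W$ can bring any $\zeta$ exactly to $0$: use $d=0$ until $\zeta$ is small, and then cancel $A_u\zeta$ in one step.

Starting from $\zeta_0=Qx(0)$, reach $0$ at a time $t_1\ge1$. Then apply $\mathbf d^*$, and return to $0$ at a time $t_2>t_1+T$. Perturb $\zeta_1,\dots,\zeta_{t_2}$ slightly, keeping $\zeta_{t_2}=\zeta_{t_1}$, so that $\zeta_0,\dots,\zeta_{t_2-1}$ are distinct. Since $Q$ is surjective, the perturbed sequence is generated by nearby errors $d_i\in\operatorname{int}W$. The perturbed copy of $\mathbf d^*$ still satisfies $m_T>r'$.

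Choose smooth functions $\chi_i$ with values in $[0,1]$, disjoint supports, and $\chi_i(\zeta_i)=1$. Set
$$w(x,u)=\sum_{i<t_2}\chi_i(Qx)\,d_i\in W.$$
Whatever inputs are applied, the resulting error sequence is eventually periodic, and each period contains the perturbed copy of $\mathbf d^*$. Hence $\|x(k)\|>r'$ at least once per period. ∎

Theorems 2 and 3 together determine the best possible guarantee.

**Corollary 1.** *Let Assumption 4 hold, let $\varepsilon$ be sufficiently small, and let $x(0)$ be feasible. Define*
$$\mathcal V=\inf_{\text{controller}}\ \sup_{F\text{ admissible}}\ \operatorname{st-limsup}\|x(k)\|,$$
*where the infimum is over causal controllers that keep the closed loop in $Z$.*

*If $(A,B)$ is controllable, then $\mathcal V=\varepsilon\gamma_{\rm ss}+o(\varepsilon)$. The same formula holds for the ordinary limit superior when the supremum is taken over the regular plants of Theorem 2(a).*

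*If $\hat F$ is linear, then*
$$\mathcal V=\begin{cases}\varepsilon\gamma_{\rm ss},&(A,B)\text{ controllable},\\ \varepsilon\gamma_{\rm pv},&(A,B)\text{ uncontrollable}.\end{cases}$$
*These formulas remain valid if the controller is given $F$.*

**Remark 3.** Some structure beyond the RCCM is necessary for a strict improvement of (1). Let $\hat F=(-\lambda x_1,u)$, let $W_0$ be the unit ball, and take $M=I$ and $K=0$. Then $\gamma_{\rm ss}=1/(1+\lambda)$, while alternating errors in the first coordinate give $\gamma_{\rm pv}=1/(1-\lambda)$. For this uncontrollable predictor, $\mathcal V$ equals the right-hand side of (1).

## IV. Analytical Example

For $\beta\ge1$, consider
$$x_1^+=\beta x_2+w_1,\qquad x_2^+=u+w_2,\qquad W=[-\varepsilon,\varepsilon]^2,\tag{13}$$
where $Z$ is a box around the origin and $\varepsilon$ is small. Assumption 4 holds with $M=\operatorname{diag}(1,4\beta^2)$, $K=0$ and $\lambda=1/2$. The predictor is controllable.

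Against any causal controller, the error sequence $w_2(k)=w_1(k+1)=\varepsilon\operatorname{sgn}u(k)$, with $\operatorname{sgn}0=1$, gives $|x_1(k+2)|\ge(\beta+1)\varepsilon$. No ultimate bound valid for arbitrary error sequences in $W$ can be smaller. This includes the bounds of [1] and [4], for every choice of metric.

For the proposed controller, $\sigma_x(d)=d_1(1,-\beta)/(1+\beta^2)$. Hence $r=\varepsilon/\sqrt{1+\beta^2}\le\varepsilon/\beta$. With $N=2$, steering from $x$ to $y$ under successive errors $d,d'$ passes through
$$\xi_1=\big(\beta x_2+d_1,\ (y_1-d_1')/\beta\big).$$
For $x,y\in\Sigma_x$, we get $\|\xi_1\|\le2\varepsilon+2\varepsilon/\beta$, and therefore $R\le(2+4/\beta)\varepsilon$.

| Guarantee | Bound |
|---|---|
| Any ultimate bound for arbitrary error sequences | at least $(\beta+1)\varepsilon$ |
| Theorem 1(ii): $\limsup$, every admissible plant | at most $(2+4/\beta)\varepsilon$ |
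| Theorem 1(iii): $\operatorname{st-limsup}$, every admissible plant | $\varepsilon/\sqrt{1+\beta^2}$, optimal |
| Theorem 1(iv): $\limsup$, every regular plant | $\varepsilon/\sqrt{1+\beta^2}$, optimal |

The improvement is thus at least of order $\beta$ for all plants, and of order $\beta^2$ for regular plants. The next result shows that the second row cannot be lowered below $\varepsilon$. In particular, regularity cannot be removed from Theorem 1(iv) by using another deterministic controller.

**Proposition 3.** *For (13), fix a deterministic causal controller, an initial state, and $\rho\in(0,1/2)$. Some smooth admissible plant gives $\limsup\|x(k)\|\ge(1-2\rho)\varepsilon$.*

*Proof.* Rescale so that $\varepsilon=1$. Put
$$\eta=\frac{\rho}{2\beta},\qquad b=\frac1\eta+1+\beta,\qquad s=x_2-\eta x_1.$$
Let $\phi:\mathbb R\to[-1,1]$ be smooth, odd and nondecreasing, with $\phi(t)=t$ for $|t|\le1-\rho$. For a smooth $g$ with $|g(s)+bs|\le\eta$ and $|g'(s)+b|\le\eta$ on $\mathbb R$, define an admissible plant by
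$$w_2=0,\qquad w_1=\phi(a),\qquad a=\frac{u-g(s)}\eta-\beta x_2.$$

We first choose $g$ so that $g(s(k))\ne s(k)$ for all $k$. Start from $g_0(s)=-bs$. Suppose $g_k$ has this property at times $0,\dots,k-1$. The trajectory up to time $k$ depends on $g_k$ only through its values at $s(0),\dots,s(k-1)$.

If $g_k(s(k))\neq s(k)$, put $g_{k+1}=g_k$. Otherwise $s(k)$ differs from all its predecessors. In that case, add to $g_k$ a smooth bump that is nonzero at $s(k)$, vanishes at the predecessors, and has $C^{k+1}$ norm at most $2^{-k-1}\eta$. The functions $g_k$ converge to a smooth $g$ that obeys the required bounds and preserves all the selected values.

For this plant, suppose $\|x(k)\|\le1-2\rho$ for all $k\ge k_0$. Then $|u(k)|=|x_2(k+1)|\le1$. If $a>1-\rho$ at such a time, then $w_1\ge1-\rho$. Since $x_1^+\le1-2\rho$, this forces $\beta x_2\le-\rho$, and hence $s\le-\eta$. But then
$$a\le\frac{1-b\eta+\eta}{\eta}+\beta=0,$$
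a contradiction. The case $a<-(1-\rho)$ is symmetric.

Therefore $w_1=a$, and so $s(k+1)=g(s(k))$ for all $k\ge k_0$. The increment $s(k_0+1)-s(k_0)$ is nonzero. Since $|g'|\ge2$, the increments at least double in magnitude at each step. This contradicts the boundedness of $s(k)$. ∎

## V. Conclusion

For small time-invariant modeling errors and a controllable linearized predictor, we replaced the tube radius in the ultimate bound of [1] by a steady-state offset that is optimal to first order. The bound holds in the usual sense for an open and dense set of plants, and in the density sense for all plants. Feasibility and constraint satisfaction are preserved from the same initial states. For linear predictors and small error sets, we determined the exact minimax value in the density sense, with or without controllability.

The results require exact measurements and a valid error set. The controller stores all past data and solves nonconvex problems, and we give no convergence rate. Bounded-memory implementations and noisy measurements remain open.

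## References

[1] Y. Higuchi and K. Sato, "Bilinear Koopman-based robust model predictive control for unknown nonlinear systems via contraction metrics," arXiv:2607.25658, 2026.

[2] Y. Higuchi and K. Sato, "Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds," arXiv:2609.34844, 2026.

[3] T. O. de Jong and M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

[4] T. O. de Jong and M. Lazar, "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738, 2026.

[5] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, 2023.

[6] I. Schimperna, L. Bold, J. Köhler, K. Worthmann, and L. Magni, "Stability of data-driven Koopman MPC with terminal conditions," arXiv:2511.21248, 2025.

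[7] D. Bruder, X. Fu, and R. Vasudevan, "Advantages of bilinear Koopman realizations for the modeling and control of systems with unknown dynamics," *IEEE Robot. Autom. Lett.*, 2021.

[8] R. Zuliani, R. Soloperto, and J. Lygeros, "Convergence guarantees for adaptive model predictive control with kinky inference," arXiv:2312.11329, 2023.

[9] R. Tao, P. Zhao, I. Kolmanovsky, and N. Hovakimyan, "Robust adaptive MPC in the presence of nonlinear time-varying uncertainties: An uncertainty compensation approach," arXiv:2603.00283, 2026.

[10] S. Zoboli, D. Astolfi, and V. Andrieu, "Total stability and integral action for discrete-time nonlinear systems," arXiv:2210.03450, 2022.

[11] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, pp. 112–126, 1972.

[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, 2000.

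[13] J.-P. Calliess, S. J. Roberts, C. E. Rasmussen, and J. Maciejowski, "Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control," *Automatica*, 2020.

[14] A. Aswani, H. Gonzalez, S. S. Sastry, and C. Tomlin, "Provably safe and robust learning-based model predictive control," *Automatica*, 2013.

[15] J. A. Fridy and C. Orhan, "Statistical limit superior and limit inferior," *Proc. Amer. Math. Soc.*, 1997.

[16] J. Dugundji, "An extension of Tietze's theorem," *Pacific J. Math.*, 1951.

[17] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, 1941.

[18] E. Grunberg and F. Modigliani, "The predictability of social events," *J. Political Economy*, 1954.
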